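\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}

\title{\textbf{Signal Subspace Recovery in Softmax Attention Models\\ at Finite Context Length}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention query trained without labels can align with a direction hidden in some of its input tokens. We study projected stochastic gradient ascent on the squared attention output, with $R$ informative and $N$ nuisance Gaussian tokens in dimension $d$, signal strength $\theta$ and inverse temperature $\beta$. The existing recovery theorem assumes $R,N\to\infty$ with $\beta$ and $\theta$ bounded. We prove that the query converges almost surely to the signal direction, up to sign, for \emph{all} $R,N\ge1$ whenever $d\ge\beta\theta+6$. This condition is optimal up to the additive constant: recovery can fail when $d=\beta\theta-2$. We also prove recovery for all $R\ge1$, $\theta>0$ and $d\ge2$ once $N\ge(8+2\beta^2)e^{\beta^2}$. In both regimes we give a necessary and sufficient condition for recovery of the sign. The results hold for every initialization and every Robbins--Monro schedule. They rest on an exact formula for the slope of the finite-context objective.
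\end{abstract}

\tableofcontents

\section{Introduction}

An attention layer has to find the useful tokens of a context without being told where they are. Many rigorous accounts of how training produces this ability let the context length tend to infinity, so that softmax averages can be replaced by expectations. That replacement is unavailable when the context is short or when a few tokens receive most of the weight. This leads to the following question.

\begin{quote}
For which finite contexts does an unsupervised attention query find the hidden signal exactly, and when does it also find the sign?
\end{quote}

We work in the model of Truong~\cite{truong}. A context consists of tokens
\[
x_i=v_i\theta\xi+z_i,\qquad i=1,\dots,L,
\]
where $\xi\in S^{d-1}$ is unknown and the $z_i$ are standard Gaussian vectors. Of the labels $v_i$, exactly $R$ equal one and $N=L-R$ equal zero. A query $q_k\in S^{d-1}$ is trained to maximize the squared norm of the softmax-pooled output at inverse temperature $\beta$. Theorem~1 of~\cite{truong} states that $q_k$ approaches $\{\pm\xi\}$ almost surely in the regime $R,N\to\infty$, $\beta,\theta=O(1)$.

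The argument in~\cite{truong} uses the claim that the objective increases with the alignment $\langle q,\xi\rangle$. This claim is false in general, even in that regime (Remark~\ref{rem:source}), because the objective can have a whole latitude of critical points. We show, under explicit conditions, that there is at most one such latitude and that it repels the iterates. Our contributions are as follows.

\begin{enumerate}
\item \textbf{Recovery at finite context length.}
Theorem~\ref{thm:main} gives almost sure convergence to $\xi$ or $-\xi$ under either of the conditions
\begin{align}
d&\ge\beta\theta+6, \tag{C1}\label{C1}\\
N&\ge(8+2\beta^2)e^{\beta^2}. \tag{C2}\label{C2}
\end{align}
The first places no restriction on the context and covers even $R=N=1$. The second contains the regime of~\cite{truong}, and allows a single informative token of any strength.

\item \textbf{An exact criterion for the sign.}
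Under either condition, the limit is almost surely $+\xi$ if and only if $d\le d_*$, where $d_*=d_*(R,N,\beta,\theta)$ is given in Definition~\ref{def:dstar}. Corollary~\ref{cor:sign} computes $\lim d_*/L$ in closed form.

\item \textbf{Sharpness of the dimension condition.}
Theorem~\ref{thm:fail} exhibits spurious local maxima that trap the algorithm. The constant $6$ in \eqref{C1} cannot be replaced by $-2$, and no pair $(R,N)$ guarantees recovery for all $d,\beta,\theta$.
\end{enumerate}

\section{Related Work}

\subsection{Attention as Signal Extraction}
The closest work is~\cite{truong}, whose model and algorithm we keep unchanged. Barnfield, Cui and Lu~\cite{barnfield} use this token model and pooling map for supervised classification. They show that two gradient steps give nontrivial alignment in a proportional high-dimensional limit. Maulen-Soto and Boyer~\cite{pca} study an unsupervised reconstruction loss on centered Gaussian tokens. They analyze its gradient flow for sufficiently long prompts by transfer from the infinite-prompt limit, following Boursier and Boyer~\cite{boursier}. Gabet, Boursier and Boyer~\cite{gabet} treat the infinite-prompt limit for Gaussian mixtures. Our recovery proof makes no comparison with an infinite-prompt model.

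\subsection{Stochastic Approximation and Unstable Equilibria}
Convergence to attractors with positive probability is classical; see Bena\"im~\cite{benaim}. Avoidance of unstable equilibria was developed by Pemantle~\cite{pemantle90} and Brandi\`ere and Duflo~\cite{bd}; see also Raimond and Tarr\`es~\cite{rt}. Lemmas~\ref{lem:conv}--\ref{lem:escape} adapt the standard one-dimensional arguments surveyed in~\cite{pemantle07}. We include their proofs to cover unbounded noise and arbitrary Robbins--Monro steps. The new part of our analysis concerns the landscape.

\subsection{Log-Concavity and Random Utility}
We use the Gumbel-max representation of softmax~\cite{mcfadden} and Tweedie's formula~\cite{tweedie}. We also use the Laplace-transform version of a functional differential equation for the lognormal law~\cite{leipnik}, and a skewness argument in the spirit of van Zwet~\cite{zwet}. Lemma~\ref{lem:efron} is a weighted form of Efron's monotonicity theorem~\cite{efron}, proved by the covariance method of Saumard and Wellner~\cite{sw}.

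\section{System Architecture and Data Model}

Fix integers $d\ge2$ and $R,N\ge1$, numbers $\beta,\theta>0$, and $\xi\in S^{d-1}$. Let $L=R+N$ and $X=(x_1,\dots,x_L)$, where $x_i=v_i\theta\xi+z_i$. The $z_i\sim\mathcal N(0,I_d)$ are independent, and $v\in\{0,1\}^L$ has exactly $R$ ones.

\subsection{Attention Weights and Objective}
The weights, the pooled output and the objective are
\[
a_i=\frac{e^{\beta\langle q,x_i\rangle}}{\sum_je^{\beta\langle q,x_j\rangle}},\qquad
f_q(X)=\sum_ia_ix_i,\qquad J(q)=\E\|f_q(X)\|^2 .
\]

\subsection{Learning Dynamics}
Let $X_1,X_2,\dots$ be independent copies of $X$. Starting from any $q_0\in S^{d-1}$, set
\begin{equation}\label{eq:sgd}
q_{k+1}=\frac{q_k+\eta_kg_k}{\|q_k+\eta_kg_k\|},\qquad
g_k=\nabla_q\|f_q(X_{k+1})\|^2\Big|_{q=q_k}.
\end{equation}
Throughout, the step sizes are deterministic and satisfy
\begin{equation}\label{eq:rm}
\eta_k>0,\qquad \sum_k\eta_k=\infty,\qquad \sum_k\eta_k^2<\infty .
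\end{equation}
We write $\rho_k=\langle q_k,\xi\rangle$ for the alignment.

\section{Theoretical Analysis}

We first compute the slope of the objective exactly. We then relate the iterates to the sign of this slope, and finally determine its sign pattern. The lemmas are proved in the appendices and do not require \eqref{C1} or \eqref{C2}.

\subsection{Geometry of the Objective}

Let $G_1,\dots,G_L$ be independent standard Gaussian variables. For $m\in\mathbb R$, consider the softmax weights $a_i\propto e^{\beta(mv_i+G_i)}$, and put $\alpha=\sum_iv_ia_i$ and $\bar G=\sum_ia_iG_i$. Define
\begin{equation}\label{eq:Psi}
\Psi_0(m)=\E\big[\theta^2\alpha^2+2m\alpha\bar G+\bar G^2\big],\qquad
\Sigma(m)=\E\sum_ia_i^2,\qquad \Psi=\Psi_0+(d-1)\Sigma .
\end{equation}

\begin{lemma}[Reduced Objective]\label{lem:reduce}
These functions are smooth, and $J(q)=\Psi(\theta\langle q,\xi\rangle)$ on $S^{d-1}$.
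\end{lemma}

\noindent The slope will be expressed through one distribution function, which depends only on $\beta$. Let $G$ be standard Gaussian and let $\Gamma$ be an independent standard Gumbel variable. Set
\begin{gather*}
F(s)=\PP(G+\Gamma/\beta\le s)=\E\exp\big(-e^{\beta(G-s)}\big),\qquad \psi=-F''/F',\\
b=\beta-\psi,\qquad p=\psi',\qquad \sigma=1-p,\qquad r=p/b,\qquad \chi=(d+2)\psi+bp+p'.
\end{gather*}
A subscript $\pm$ denotes a shift of the argument, as in $b_\pm(s)=b(s\pm\beta)$.

\begin{lemma}[Inequalities for the Gaussian--Gumbel Score]\label{lem:scalar}
The following hold on $\mathbb R$.
\begin{enumerate}
\item[(a)] $b,p,\sigma>0$, $F'/F=b_+$, and $r(s)=\int_{s-\beta}^s\sigma$.
\item[(b)] $0<\sigma'\le pr$. Thus $\psi,\sigma,r$ increase, $b,p$ decrease, and $r\le\beta\sigma\le r_+\le\beta$.
\item[(c)] $2\beta\sigma\le(3+\beta^2)r$.
\item[(d)] $\beta\sigma\psi\ge-p$.
\item[(e)] $\chi'\ge(d-\sigma)p\ge(d-1)p$.
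\end{enumerate}
\end{lemma}

\noindent Let $\varphi_n=(F^n)'$ and $H_n=b+(n-1)b_+$. Then
\begin{equation}\label{eq:score}
\varphi_n'/\varphi_n=H_n-\beta .
\end{equation}
Since $H_n$ is strictly decreasing, $\varphi_n$ is log-concave. We abbreviate $H=H_R$ and define
\begin{equation}\label{eq:lambda}
\lambda(s)=\frac1{\varphi_R(s)}\int_s^\infty\psi\varphi_R
=1+(R-1)\int_0^\infty b_+(s+y)\frac{\varphi_R(s+y)}{\varphi_R(s)}\,dy ,
\end{equation}
where the second equality follows from \eqref{eq:score}. For a kernel $K(s,t)$, put
\[
[K](m)=\int_{\mathbb R}K(s,s+m)\,\varphi_R(s)\,\varphi_N(s+m)\,ds .
\]
\emph{In kernels, a function of one variable is evaluated at $s$ unless it carries the subscript $t$ or an explicit argument.} Define
\[
D=\int_t^sp=\psi-\psi_t=b_t-b,\qquad V=\int_t^s\sigma=s-t-D,\qquad \Theta=\theta^2-(s-t)^2+V^2 .
\]
Direct differentiation gives
\begin{equation}\label{eq:dTheta}
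\partial_t\Theta=2(D+Vp_t),\qquad -\partial_s\Theta=2(D+Vp).
\end{equation}

\begin{lemma}[Exact Slope Formula]\label{lem:kernel}
On $[-\theta,\theta]$ we have $\beta\Psi'=[\Xi]$ and $\beta\Sigma'=-[D]$, where
\begin{equation}\label{eq:Xi}
\Xi=H\Theta-2V(\beta\psi_t+p)+2\beta\lambda-\int_t^s\chi' .
\end{equation}
\end{lemma}

\noindent This formula settles the hemisphere around $\xi$ for all parameter values.

\begin{lemma}[Signs of the Slopes]\label{lem:pos}
We have $\Psi'>0$ on $[0,\theta]$ and $\Sigma'<0$ on $[-\theta,0)$.
\end{lemma}

\subsection{Stochastic Convergence of the Alignment}

The mean drift of the alignment is $\mu(\rho)=\theta(1-\rho^2)\Psi'(\theta\rho)$.

\begin{lemma}[Convergence to a Zero of the Drift]\label{lem:conv}
Almost surely $\rho_k$ converges to a limit $\rho_\infty$ with $\mu(\rho_\infty)=0$.
\end{lemma}

\noindent Whether a zero can occur as the limit depends on the direction of the drift around it.

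\begin{lemma}[Trapping]\label{lem:trap}
Let $-1\le\rho'<\rho''\le1$. Suppose that $\rho'=-1$ or $\mu(\rho')>0$, and that $\rho''=1$ or $\mu(\rho'')<0$. Then $\PP(\rho_\infty\in[\rho',\rho''])>0$.
\end{lemma}

\begin{lemma}[Escape]\label{lem:escape}
Let $\rho_*\in[-1,1)$ satisfy $(\rho-\rho_*)\mu(\rho)\ge0$ for all $\rho\in[-1,1]$. Then $\PP(\rho_\infty=\rho_*)=0$.
\end{lemma}

\subsection{Curvature at Critical Alignments}

Call a smooth kernel $K$ \emph{admissible} if $\varphi_R(s)K$ and $\varphi_R(s)\nabla K$ grow at most polynomially. The smooth kernels used below are admissible by the estimates in Section~\ref{app:kernel}.

\begin{lemma}[Weighted Efron Identity]\label{lem:efron}
Fix $m$ and a nondecreasing function $c:\mathbb R\to[0,\beta]$, and write $\cD K=-\partial_sK-c(s)K$. There are positive functions $\pi_1,\pi_2$ with sum $\varphi_R(s)\varphi_N(s+m)$ such that every admissible $K$ with $[K](m)=0$ satisfies
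\[
[K]'(m)=\int\big(\pi_1\,\partial_tK+\pi_2\,\cD K\big)\big|_{t=s+m}\,ds .
\]
\end{lemma}

\noindent We apply this identity after adding to $\Xi$ a Stein-type term
\[
\cS w=\big(2\beta-H-H_N(t)\big)w-(\partial_s+\partial_t)w .
\]
If $w$ is smooth with derivatives of polynomial growth, then \eqref{eq:score} shows that the integrand of $[\cS w]$ is a total derivative. Hence $[\cS w]$ vanishes identically.

\begin{proposition}[Critical Alignments Are Strict Minima]\label{prop:cross}
Assume \eqref{C1} or \eqref{C2}. If $m\in[-\theta,0)$ and $\Psi'(m)=0$, then $\Psi''(m)>0$.
\end{proposition}

\begin{proof}
Fix such an $m$. We choose $c$ and $w$ so that $K=\Xi+\cS w$ satisfies $\partial_tK>0$ and $\cD K\ge0$ on the line $t=s+m$. Lemmas~\ref{lem:kernel} and~\ref{lem:efron} then give the claim. On this line,
\[
t<s,\qquad D,V>0,\qquad D+V=|m|\le\theta,\qquad V^2\le\Theta\le\theta^2 .
\]
The letters (a)--(e) refer to Lemma~\ref{lem:scalar}.

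\medskip\noindent\textbf{Step 1: Derivatives of the kernel.}
From \eqref{eq:dTheta} and \eqref{eq:Xi},
\begin{align}
\partial_t\Xi&=2H(D+Vp_t)+2\sigma_t(\beta\psi_t+p)-2\beta Vp_t+\chi'_t,\label{eq:dt}\\
\cD\Xi&=\Theta\,\cD H+2H(D+Vp)+2(\sigma+cV)(\beta\psi_t+p)+2Vp'\notag\\
&\qquad+2\beta\,\cD\lambda+\chi'+c\int_t^s\chi',\label{eq:ds}\\
\cD H&=(r-c)b+(R-1)(r_+-c)b_+ .\label{eq:DH}
\end{align}
The function $b_+$ is log-concave, since $-(\log b_+)'=r_+$ increases, and so is $\varphi_R$. By \eqref{eq:lambda}, $(\lambda-1)/b_+$ is therefore nonnegative and nonincreasing. This gives $-\lambda'\ge r_+(\lambda-1)$, and so
\begin{equation}\label{eq:Dlambda}
\cD\lambda\ge-c\qquad\text{whenever }c\le r_+ .
\end{equation}

\medskip\noindent\textbf{Step 2: The correction under \eqref{C1}.}
Put $A=\beta\theta+2$, so that $\chi'\ge(A+3)p$ by (e). Define a function of $s$ alone by
\[
w(s)=\max\{2\beta V(s,s+m)-A,\,0\}.
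\]
By (b), $V(s,s+m)$ is strictly increasing in $s$. Take $c=r_+$ at the points where both $w>0$ and $\beta^2>A$, and take $c=r$ otherwise. Then $c$ is nondecreasing and $r\le c\le r_+$.

The function $w$ has at most one corner, which may be ignored in a lower bound. To see this, apply Lemma~\ref{lem:efron} with $\max\{y,0\}$ replaced by $\epsilon\log(1+e^{y/\epsilon})$. The second derivative of this convex function enters only through the term $+w''$ in \eqref{eq:DS} below, so its contribution is nonnegative. Discard that contribution and let $\epsilon\to0$ by dominated convergence.

By \eqref{eq:dt} and (d), $\partial_t\Xi>(A+1-2\beta V)p_t$. Also $\partial_t\cS w=-H_N'(t)w\ge p_tw$. Hence $\partial_tK>0$.

For the other derivative, note that $p'+cp\ge0$ by (b). Thus \eqref{eq:ds} and \eqref{eq:Dlambda} give
\begin{equation}\label{eq:DXi}
\cD\Xi\ge\Theta\,\cD H+2\beta(\sigma+cV)\psi_t-2\beta c+(A+3)(p+cD).
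\end{equation}
Since $w,w'\ge0$ and $2\beta-H_N(t)\le\beta+\psi_t$, we also have
\begin{align}
\cD\cS w&=-(w'+cw)\big(2\beta-H-H_N(t)\big)+wH'+w''+cw'\notag\\
&\ge-(w'+cw)(\beta+\psi_t)-w\,\cD H+w''+cw' .\label{eq:DS}
\end{align}

\medskip\noindent\textbf{Step 3: The region $w=0$.}
Here $c=r$, $\cD H\ge0$, $2\beta V\le A$ and $p+rD=rb_t$. By \eqref{eq:DXi},
\[
\cD K\ge2\beta\sigma\psi_t+r\big\{2\beta V\psi_t-2\beta+(A+3)b_t\big\}.
\]
If $\psi_t\ge0$, then $\beta\sigma\ge r$ and $\psi_t=\beta-b_t$ show that the right side is at least $(A+1)rb_t$. If $\psi_t<0$, the expression in braces is at least
\[
A\psi_t-2\beta+(A+3)b_t=\beta^2\theta+3b_t ,
\]
while (c) and (d) give
\[
2\beta\sigma\psi_t=2\beta\sigma\psi-2\beta\sigma D\ge-r\big(2b+(3+\beta^2)D\big)\ge-r(3b_t+\beta^2\theta).
\]
In both cases $\cD K\ge0$.

\medskip\noindent\textbf{Step 4: The region $w>0$.}
Here (b) gives $w'=2\beta(\sigma-\sigma_t)\le2\beta rD$ and
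\[
w''+cw'\ge2\beta\big(-\sigma_t'+r(p_t-p)\big)\ge-2\beta rp\ge-2\beta r .
\]
By (d) and $p_t\le rb_t$,
\[
2\beta\sigma\psi_t-w'(\beta+\psi_t)=2\beta\sigma_t\psi_t-\beta w'\ge-r(2b_t+2\beta^2D).
\]
Add \eqref{eq:DXi} and \eqref{eq:DS}, and use $2\beta V-w=A$. We obtain
\[
\cD K\ge(\Theta-w)\cD H+r\big\{(A+3)b-2b_t-2\beta^2D-2\beta\big\}+cY,
\]
where
\[
Y=A\psi_t-\beta w-2\beta+(A+3)D=\beta(A-w-2)-Ab+3D .
\]
Since $A-w=4+2\beta(\theta-V)$, the sum of $Y$ and the expression in braces equals $b_t+2\beta^2(\theta-V-D)\ge0$. Therefore
\begin{equation}\label{eq:last}
\cD K\ge(\Theta-w)\cD H+(c-r)Y .
\end{equation}

If $\beta^2\le A$, then $c=r$, $\cD H\ge0$ and $\Theta-w\ge V^2-2\beta V+A\ge0$. Hence $\cD K\ge0$.

If $\beta^2>A$, then $\theta<\beta$, $\beta^2>2$ and $c=r_+$. By \eqref{eq:DH}, the right side of \eqref{eq:last} equals $(r_+-r)(Y+bw-b\Theta)$. Since $s-t<\beta$ and $w>0$, part (a) gives
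\[
r\ge V>\frac A{2\beta}=\frac\theta2+\frac1\beta .
\]
Also $V\le\theta\sigma$, so $p\le(\theta-V)/\theta<1/2$. Thus $b=p/r$ satisfies $b\le\beta/2$ and $b\Theta\le2(\theta-V)$. It follows that
\[
Y+bw-b\Theta=(A-w)(\beta-b)-2\beta+3D-b\Theta\ge(\beta^2-2)(\theta-V)\ge0 .
\]
This proves the proposition under \eqref{C1}.

\medskip\noindent\textbf{Step 5: The correction under \eqref{C2}.}
Now put $\kappa=1/(4+\beta^2)$, $w=2\kappa\beta V(s,t)$ and $c=r/2$. Then
\[
K=H(\Theta-w)-2\beta VT_t-2Vp+2\beta\lambda-\int_t^s(\chi'+2\kappa\beta\sigma'),
\]
where $T=(1-2\kappa)\beta+\kappa H_N-b$. By (b), the logarithmic derivatives of $b$ and $p$ are at least $-\beta$. Hence $b_+\ge e^{-\beta^2}b$ and $p_+\ge e^{-\beta^2}p$. Condition \eqref{C2} then gives $\kappa H_N\ge2b$ and $-\kappa H_N'\ge2p$, so that
\[
T\ge\beta/2+b,\qquad T'\le0 .
\]
Consequently
\[
\partial_tK=2H(D+Vp_t+\kappa\beta\sigma_t)+2\sigma_t(\beta T_t+p)-2\beta VT_t'+\chi_t'+2\kappa\beta\sigma_t'>0 .
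\]
Using \eqref{eq:Dlambda} and $p'\ge-pr$, and discarding nonnegative terms, we also get
\[
\cD K\ge\big\{(\Theta-w)\cD H+2H(Vp+\kappa\beta\sigma)\big\}+\beta(2\sigma T_t-r)+rV(\beta T_t-p).
\]
The last two terms are nonnegative, because $2\sigma T_t\ge\beta\sigma\ge r$ and $\beta T_t\ge\beta b\ge p$. For the first term, \eqref{eq:DH} gives $0\le\cD H\le\beta H$. Since $\kappa\beta^2\le1$ and $p+\sigma=1$,
\[
\beta(w-\Theta)\le\beta(2\kappa\beta V-V^2)\le\min\{2V,\kappa\beta\}\le2(Vp+\kappa\beta\sigma).
\]
So the first term is nonnegative too, and $\cD K\ge0$.
\end{proof}

\section{Main Convergence Results}

The stability of $-\xi$ is governed by $\Psi'(-\theta)$. By \eqref{eq:Psi} and Lemma~\ref{lem:pos}, this is a strictly decreasing affine function of $d$.

\begin{definition}[Critical Dimension]\label{def:dstar}
Set
\[
d_*=1+\frac{\Psi_0'(-\theta)}{|\Sigma'(-\theta)|}.
\]
This real number depends only on $(R,N,\beta,\theta)$, and $\Psi'(-\theta)\ge0$ if and only if $d\le d_*$.
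\end{definition}

\begin{theorem}[Global Recovery at Finite Context Length]\label{thm:main}
Let $d\ge2$, $R,N\ge1$ and $\beta,\theta>0$. Suppose that
\[
d\ge\beta\theta+6\qquad\text{or}\qquad N\ge(8+2\beta^2)e^{\beta^2}.
\]
For every $q_0\in S^{d-1}$ and all step sizes satisfying \eqref{eq:rm}, the iterates \eqref{eq:sgd} converge almost surely to $\xi$ or to $-\xi$. Moreover:
\begin{enumerate}
\item[(i)] if $d\le d_*$, the limit is almost surely $\xi$;
\item[(ii)] if $d>d_*$, each of the two limits has positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pos} and Proposition~\ref{prop:cross}, every zero of $\Psi'$ in $[-\theta,\theta]$ is negative and has $\Psi''>0$. The zeros are therefore isolated. Two consecutive zeros cannot both have $\Psi''>0$, so there is at most one. If it exists, $\Psi'$ is negative to its left and positive to its right.

Suppose that $d\le d_*$. Then $\Psi'(-\theta)\ge0$, so $\Psi'>0$ on $(-\theta,\theta]$. Lemma~\ref{lem:conv} gives $\rho_\infty\in\{\pm1\}$, and Lemma~\ref{lem:escape} with $\rho_*=-1$ excludes $-1$.

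Suppose that $d>d_*$. Then $\Psi'$ has exactly one zero $\theta\rho_*$, and $\rho_*\in(-1,0)$. Lemma~\ref{lem:conv} gives $\rho_\infty\in\{-1,\rho_*,1\}$, and Lemma~\ref{lem:escape} excludes $\rho_*$. Lemma~\ref{lem:trap}, applied to $[-1,(\rho_*-1)/2]$ and to $[0,1]$, shows that both remaining values have positive probability.

Finally, $\|q_k\mp\xi\|^2=2(1\mp\rho_k)$, so $q_k\to\rho_\infty\xi$.
\end{proof}

\noindent For long contexts the critical dimension has a closed form.

\begin{corollary}[Sign Threshold for Long Contexts]\label{cor:sign}
Fix $\beta,\theta$, and let $L\to\infty$ with $R/L\to\nu\in(0,1)$. Put $\bar\alpha=\nu/(\nu+(1-\nu)e^{\beta\theta})$. Then
\[
\frac{d_*}L\longrightarrow\Delta:=e^{-\beta^2}\,\frac{\nu(1-\nu)}{\nu-\bar\alpha}
\Big(\frac1{1-\bar\alpha}+\theta^2\bar\alpha-\beta\theta\Big).
\]
Thus, for large $L$, case (i) of Theorem~\ref{thm:main} holds if $\limsup d/L<\Delta$, and case (ii) holds if $\liminf d/L>\Delta$.
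\end{corollary}

\begin{proof}
For $j\in\{0,1\}$, normalize the softmax weights within the group $\{i:v_i=j\}$. Let $\bar G_j$ be the resulting average of the $G_i$, and let $S_j$ be the sum of the squared weights. These variables do not depend on $m$, and
\[
\bar G=\alpha\bar G_1+(1-\alpha)\bar G_0,\qquad
\sum_ia_i^2=\alpha^2S_1+(1-\alpha)^2S_0,\qquad \partial_m\alpha=\beta\alpha(1-\alpha).
\]
At $m=-\theta$, the law of large numbers gives $\alpha\to\bar\alpha$, $\bar G_j\to\beta$, $RS_1\to e^{\beta^2}$ and $NS_0\to e^{\beta^2}$ in probability. Each moment of these variables stays bounded, by Cauchy--Schwarz and the Jensen bound $(n^{-1}\sum_ie^{\beta G_i})^{-l}\le n^{-1}\sum_ie^{-l\beta G_i}$ for $l>0$. We may therefore differentiate \eqref{eq:Psi} and pass to the limit:
\begin{align*}
\Psi_0'(-\theta)&\to2\beta\bar\alpha(1-\bar\alpha)\Big(\frac1{1-\bar\alpha}+\theta^2\bar\alpha-\beta\theta\Big),\\
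L\Sigma'(-\theta)&\to2\beta\bar\alpha(1-\bar\alpha)\,e^{\beta^2}\,\frac{\bar\alpha-\nu}{\nu(1-\nu)} .
\end{align*}
This gives the limit of $d_*/L$. Condition \eqref{C2} holds for large $L$.
\end{proof}

\begin{remark}[Comparison with the Asymptotic Theorem]\label{rem:source}
If $N\to\infty$ and $\beta=O(1)$, then \eqref{C2} eventually holds. Thus Theorem~\ref{thm:main} contains \cite[Theorem~1]{truong}, and it also repairs the proof of that result. Lemma~4 of~\cite{truong} asserts that $\Psi'>0$ on the whole interval as $R,N\to\infty$. Its derivation omits the terms $2m\alpha\bar G+\bar G^2$ and the factor $d-1$ in \eqref{eq:Psi}. For $\nu=1/2$, $\theta=1$ and $\beta=2$, we have $\bar\alpha<1/8$ and $\Delta<0$. In that case $\Psi'(-\theta)<0$ for all large $L$, in every dimension.
\end{remark}

\noindent We now show that the hypothesis of Theorem~\ref{thm:main} cannot be dropped. Say that \emph{recovery fails} if $\PP(-1<\rho_\infty<0)>0$ for every $q_0$ and all step sizes satisfying \eqref{eq:rm}.

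\begin{theorem}[Failure Beyond the Threshold]\label{thm:fail}
Fix $R\ge1$.
\begin{enumerate}
\item[(i)] Let $N=1$ and fix $\beta,\epsilon>0$. For all large $d$, recovery fails whenever $\beta\theta\ge d+1+2\beta^2+\epsilon$ and $\theta\le d^2$.
\item[(ii)] Fix any $N\ge1$. For each sufficiently large $\beta$ there is a constant $C$ such that, for all large $d$, recovery fails whenever $Cd\le\theta\le d^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $m=\theta\langle q,\xi\rangle$. For $j\in\{0,1\}$, let $Z_j=\sum_{v_i=j}e^{\beta\langle q,x_i\rangle}$, and let $f_j$ be the pooled output of group $j$ alone. With $\zeta=Z_1/Z_0$, we have $f_q=f_0+\alpha(f_1-f_0)$ and $\alpha=\zeta/(1+\zeta)$. Since $|\alpha-\zeta|\le\zeta^2$ and $\alpha\le\zeta$,
\[
\Big|\|f_q\|^2-\|f_0\|^2-2\zeta\langle f_0,f_1-f_0\rangle\Big|\le8\zeta^2\max_i\|x_i\|^2 .
\]
The law of $e^{-\beta m}\zeta$ depends only on $(R,N,\beta)$ and has all moments. By Cauchy--Schwarz, the right side has mean $O(e^{2\beta m}(d+\theta^2))$.

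In the notation of the preceding proof, define the constants
\[
c_1=-\E[\bar G_0/Z_0],\qquad c_2=\E[\bar G_0^2/Z_0],\qquad c_3=\E[S_0/Z_0]>0 .
\]
They depend only on $(N,\beta)$. Gaussian integration gives
\begin{gather*}
\E Z_1=Re^{\beta m+\beta^2/2},\qquad \E[Z_1f_1]=(\theta\xi+\beta q)\,\E Z_1,\\
\E[f_0/Z_0]=-c_1q,\qquad \E[\|f_0\|^2/Z_0]=c_2+c_3(d-1).
\end{gather*}
Suppose that $c_1>0$, and put $m_0=\beta+(c_2+c_3(d-1))/c_1$. The two groups are independent, so
\[
\Psi(m)=\E\|f_0\|^2-2c_1Re^{\beta m+\beta^2/2}(m+m_0)+O\big(e^{2\beta m}(d+\theta^2)\big).
\]
The first term does not depend on $m$.

Fix $\epsilon>0$ and assume $m_0+(1+\epsilon)/\beta\le\theta\le d^2$. Since $m_0$ grows linearly in $d$, we have, uniformly in $y\in[0,1+\epsilon]$ and in $\theta$,
\[
\Psi(-m_0-y/\beta)=\E\|f_0\|^2+\frac{2c_1R}\beta\,e^{\beta^2/2-\beta m_0}\big(ye^{-y}+o(1)\big)\qquad(d\to\infty).
\]
For large $d$, the value at $y=1$ exceeds the values at $y=0$ and $y=1+\epsilon$. The mean value theorem gives $-\theta<m'<m''<0$ with $\Psi'(m')>0>\Psi'(m'')$. By Lemma~\ref{lem:trap}, recovery fails.

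If $N=1$, then $(c_1,c_2,c_3)=e^{\beta^2/2}(\beta,1+\beta^2,1)$. Thus $\beta m_0=d+2\beta^2$, which proves (i).

For (ii) it remains to show that $c_1>0$ for large $\beta$. If $\bar G_0>0$, then $Z_0\ge1$. If all $N$ nuisance variables $G_i$ are at most $-1$, then $-\bar G_0/Z_0\ge e^\beta/N$. Hence $c_1\ge\PP(G\le-1)^Ne^\beta/N-N\E|G|$, which is positive for large $\beta$.
\end{proof}

\begin{remark}[Sharpness]
Taking $\beta=\epsilon=1/2$ in (i) gives failure at $d=\beta\theta-2$. So \eqref{C1} is optimal up to its additive constant. Part (ii) shows that the bound on $N$ in \eqref{C2} must tend to infinity with $\beta$. We do not claim that its growth rate is optimal.
\end{remark}

\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:reduce}}
Write $z_i=G_iq+z_i^\perp$. The $z_i^\perp$ are independent standard Gaussian vectors in $q^\perp$, and they are independent of the $G_i$. With $m=\theta\langle q,\xi\rangle$, we have $\langle q,x_i\rangle=mv_i+G_i$ and
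\[
f_q=\theta\alpha\xi+\bar Gq+\sum_ia_iz_i^\perp .
\]
Given the $G_i$, the last sum is centered and has mean squared norm $(d-1)\sum_ia_i^2$. This proves the formula. Each derivative of $a_i$ in $m$ is bounded, so smoothness follows by dominated convergence. \qed

\subsection{Proof of Lemma~\ref{lem:scalar}}
A Gaussian shift gives
\begin{equation}\label{eq:delay}
F'(s)=\beta\,\E\big[e^{\beta(G-s)}\exp(-e^{\beta(G-s)})\big]=\beta e^{\beta^2/2-\beta s}F(s-\beta).
\end{equation}
Taking logarithmic derivatives yields $b=(F'/F)_->0$. Hence
\begin{equation}\label{eq:rplus}
r_+=-(\log b_+)'=\psi+b_+=\beta-b+b_+=\int_s^{s+\beta}\sigma .
\end{equation}

Let $\mathcal V(y)=y^2/2+\beta y+e^{-\beta y}$. By the convolution formula, $e^{s^2/2}F'(s)$ is a constant multiple of $\int e^{sy-\mathcal V(y)}dy$. So $\sigma(s)$ and $\sigma'(s)$ are the variance and the third central moment of a variable $Y$ with density proportional to $e^{sy-\mathcal V(y)}$. Integration by parts gives
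\[
1=\operatorname{Cov}(Y,\mathcal V'(Y))=\sigma+\operatorname{Cov}(Y,-\beta e^{-\beta Y})>\sigma>0 .
\]
This proves (a).

Let $\varpi$ be the density of $Y-\E Y$. Since $\mathcal V''$ is strictly decreasing, the function $\log(\varpi(y)/\varpi(-y))$ is strictly convex on $[0,\infty)$, and it vanishes at $0$. Also $\int_0^\infty y(\varpi(y)-\varpi(-y))\,dy=0$. Hence $\varpi(y)-\varpi(-y)$ changes sign exactly once on $(0,\infty)$, from negative to positive, at some $y_0$. Therefore
\[
\sigma'=\int_0^\infty y(y^2-y_0^2)\big(\varpi(y)-\varpi(-y)\big)\,dy>0 .
\]
It follows that $r'=\sigma-\sigma_->0$. Differentiating $p=br$ gives $\sigma'=pr-br'=b(r^2-r')$. This proves (b), together with
\[
0<r'\le\min\{r^2,\sigma\}\le r .
\]

For (c), we have $\sigma=\sigma_-+r'\le r/\beta+r$, and $2+2\beta\le3+\beta^2$. For (d), \eqref{eq:rplus} gives $\psi\ge-b_+$, and $\beta\sigma b_+\le r_+b_+=p_+\le p$.

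For (e), note that $bp+p'=b(p+r'-r^2)=b(p_--r^2)$. By (b), $p_-'\ge-p_-r_-\ge-r$. Hence
\[
\chi'=(d+2)p-p(p_--r^2)+b(p_-'-2rr')\ge p(d+r^2-2r')\ge p(d-\sigma).
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:kernel}}\label{app:kernel}
\emph{Regularity.} By \eqref{eq:delay}, $F'$ decays exponentially at $+\infty$. The bound $e^{-x}\le j!\,x^{-j}$ shows that $F$ and $F'$ decay faster than every exponential at $-\infty$. The function $b$ is $1$-Lipschitz and satisfies $b'=-b(\beta+b-b_-)$, so all its derivatives grow at most polynomially. The function $\lambda\varphi_R$ is bounded, and $\lambda'=-\psi-(H-\beta)\lambda$. These bounds are locally uniform in $\beta$. By rescaling, they are also locally uniform in the variance of $G$. They give the admissibility claimed earlier and justify the differentiations and integrations by parts below.

\smallskip\emph{Decomposition.} Put $y_i=\langle q,x_i\rangle=mv_i+G_i$ and $\Lambda(y)=\beta^{-1}\log\sum_ie^{\beta y_i}$. Since $a_ia_j=\delta_{ij}a_i-\beta^{-1}\partial_i\partial_j\Lambda$, we have $\beta\Psi=\beta U-Q$, where
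\[
U=\E\sum_ia_i\|x_i\|^2,\qquad Q=\E\sum_{i,j}\langle x_i,x_j\rangle\,\partial_i\partial_j\Lambda(y).
\]
Let $W_i=G_i+\Gamma_i/\beta$, with independent standard Gumbel variables $\Gamma_i$. Given $X$, the index maximizing $mv_i+W_i$ has law $(a_i)$. Let $M_1$ and $M_0$ be the maxima of the $W_i$ over the informative and the nuisance tokens. They are independent, with densities $\varphi_R$ and $\varphi_N$.

\smallskip\emph{The term $U$.} Differentiating the Gaussian convolution gives Tweedie's formulas $\E[G_i\mid W_i]=\psi(W_i)$ and $\E[G_i^2\mid W_i]=1+(\psi^2-p)(W_i)$. Therefore
\begin{align*}
U=d&+\E\big[(\theta^2+2m\psi+\psi^2-p)(M_1)\,\mathbf 1\{M_0\le M_1+m\}\big]\\
&+\E\big[(\psi^2-p)(M_0)\,\mathbf 1\{M_0>M_1+m\}\big].
\end{align*}
By \eqref{eq:lambda}, $\E[\psi(M_1)\mathbf 1\{M_0\le M_1+m\}]=[\lambda]$. On the line $t=s+m$, we have $V=-m-D$ and $\Theta=\theta^2+2mD+D^2$. Hence
\begin{equation}\label{eq:U}
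U'=[\theta^2+2m\psi+\psi^2-\psi_t^2-p+p_t+2\lambda]=[\Theta-2V\psi_t-p+p_t+2\lambda].
\end{equation}

\smallskip\emph{The term $Q$.} We have $\E[\langle x_i,x_j\rangle\mid y]=y_iy_j+(\theta^2-m^2)v_iv_j+(d-1)\delta_{ij}$. Gaussian integration by parts gives
\[
Q=\sum_{i,j}\E\big(\theta^2v_iv_j+d\delta_{ij}+2mv_i\partial_j+\partial_i\partial_j\big)\partial_i\partial_j\Lambda .
\]
Temporarily give each $G_i$ variance $1+2h$, and let $F$, $\psi$ and the bracket depend on $h$ accordingly. Under the expectation, $\partial_h$ acts as $\sum_i\partial_i^2$ and $\partial_m$ acts as $\sum_iv_i\partial_i$. Put
\[
P=\partial_m\E\Lambda=\E\alpha=\int\varphi_R(s)F(s+m)^N\,ds .
\]
Then, at $h=0$,
\[
Q'=\theta^2\partial_m^2P+(d+2)\partial_hP+2m\,\partial_m\partial_hP+\partial_h^2P .
\]
The heat equation $\partial_hF=F''=-\psi F'$ implies
\[
\partial_hF^n=-\psi\varphi_n,\qquad \partial_h\varphi_n=-(\psi\varphi_n)',\qquad \partial_h\psi=p'-2\psi p .
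\]
Thus $\partial_mP=[1]$. Integration by parts gives $\partial_hP=[D]$ and
\[
\partial_h[D]=[\partial_hD+\psi\,\partial_sD+\psi_t\,\partial_tD]+[D^2]'=[\omega-\omega_t]+[D^2]',
\]
where $\omega=p'-\psi p$. Since $[\Theta]'=\theta^2[1]'+2[D]+2m[D]'+[D^2]'$, we obtain
\begin{equation}\label{eq:Q}
Q'=[\Theta]'+[dD+\omega-\omega_t].
\end{equation}

\smallskip\emph{Conclusion.} Write $[\Theta]$ as an integral in $t$, with $s=t-m$, and differentiate. By \eqref{eq:score} and \eqref{eq:dTheta},
\[
[\Theta]'=[2(D+Vp)+(\beta-H)\Theta].
\]
Combine this with \eqref{eq:U} and \eqref{eq:Q}, and use $\chi=(d+2)\psi+\beta p+\omega$. The result is $\beta U'-Q'=[\Xi]$. Subtracting the identities for dimensions $d+1$ and $d$ gives $\beta\Sigma'=-[D]$. \qed

\subsection{Proof of Lemma~\ref{lem:pos}}
For $0\le m\le\theta$ and $t=s+m$, we have $\Theta\ge0$ and $\lambda\ge1$. Hence
\[
\Xi\ge2\beta+\int_s^t\Big\{2\sigma(y)\big(\beta\psi(t)+p(s)\big)+\chi'(y)\Big\}\,dy .
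\]
Here $\psi(t)\ge\psi(y)$ and $p(s)\ge p(y)$. By Lemma~\ref{lem:scalar}(d) and (e), the integrand is at least $(d-2+\sigma(y))p(y)\ge0$. So $\Psi'(m)>0$. For $m<0$ we have $D>0$, and so $\Sigma'(m)<0$. \qed

\subsection{Proof of Lemma~\ref{lem:conv}}
We first collect facts that are also used in the next two proofs. Constants may depend on the model and the step sequence, but not on time. Let $\cF_k$ be generated by $X_1,\dots,X_k$, and let $\E_k$ and $\PP_k$ denote conditioning on $\cF_k$.

The sample gradient is
\[
g=2\beta\sum_ia_i\langle x_i-f_q,f_q\rangle(x_i-f_q).
\]
Thus $\|g\|\le2\beta\max_i\|x_i\|^3$, and every moment of $g$ is bounded uniformly in $q$. Suppose that $x_1=x+y$ and that all other tokens equal $x$. Then $g=2\beta a_1(1-a_1)\langle y,x+a_1y\rangle y$, where $a_1$ does not depend on $x$. So for each $q$, the real-analytic map $X\mapsto g$ is onto $\mathbb R^d$. Consequently:
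\begin{itemize}
\item the denominator in \eqref{eq:sgd} is almost surely nonzero;
\item the law of $g$ has full support in $\mathbb R^d$;
\item the law of $q_n$ has full support in $S^{d-1}$ for every $n\ge1$.
\end{itemize}

We have $\|q_{k+1}-q_k\|\le2\eta_k\|g_k\|$ and
\begin{equation}\label{eq:taylor}
\big\|q_{k+1}-q_k-\eta_k(I-q_kq_k^\top)g_k\big\|\le C\eta_k^2\|g_k\|^2 .
\end{equation}
This follows from Taylor's formula if $\eta_k\|g_k\|\le1/2$, and from the triangle inequality otherwise. By Lemma~\ref{lem:reduce},
\begin{equation}\label{eq:sa}
q_{k+1}=q_k+\eta_k\theta\Psi'(\theta\rho_k)(\xi-\rho_kq_k)+\varepsilon_{k+1}.
\end{equation}
Here $\varepsilon_{k+1}$ is the sum of a martingale difference with conditional second moment $O(\eta_k^2)$ and a remainder with conditional mean norm $O(\eta_k^2)$. Hence $\sum_k\varepsilon_k$ converges almost surely.

Put $\delta_n=(\sum_{k\ge n}\eta_k^2)^{1/2}$. Doob's inequality gives a constant $C_0>0$ with the following property. For every stopping time $\tau\ge n$ and all adapted vectors $e_k$ of norm at most one,
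\begin{equation}\label{eq:doob}
\E\Big[\sup_{j\ge\tau}\Big|\sum_{k=\tau}^j\langle e_k,\varepsilon_{k+1}\rangle\Big|\;\Big|\;\cF_\tau\Big]\le C_0\delta_n\qquad\text{on }\{\tau<\infty\}.
\end{equation}

We now prove the lemma. By \eqref{eq:sa}, $\rho_{k+1}=\rho_k+\eta_k\mu(\rho_k)+\langle\xi,\varepsilon_{k+1}\rangle$, and the increments tend to zero. Suppose that $\liminf\rho_k<\limsup\rho_k$. By continuity, there is a nondegenerate closed interval strictly between these values on which $\mu\ge0$ throughout or $\mu\le0$ throughout. The sequence crosses this interval infinitely often in each direction. Late crossings against the drift contradict the Cauchy criterion for $\sum_k\varepsilon_k$. So $\rho_k$ converges. Then $\sum_k\eta_k\mu(\rho_k)$ converges, and $\sum_k\eta_k=\infty$ forces $\mu(\rho_\infty)=0$. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}
Choose $0<\gamma<(\rho''-\rho')/4$ such that $\mu>0$ on $[\rho',\rho'+2\gamma]$ if $\rho'>-1$, and $\mu<0$ on $[\rho''-2\gamma,\rho'']$ if $\rho''<1$. Take $n\ge1$ so large that $\eta_k\|\mu\|_\infty\le\gamma$ for all $k\ge n$ and $4C_0\delta_n\le\gamma$. By full support and \eqref{eq:doob}, the following event has positive probability:
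\[
\rho'+2\gamma<\rho_n<\rho''-2\gamma,\qquad
\Big|\sum_{k=i}^j\langle\xi,\varepsilon_{k+1}\rangle\Big|\le\gamma\quad\text{for all }j\ge i\ge n .
\]
On this event, suppose that the sequence first leaves $[\rho',\rho'']$ after time $n$ at time $j$, say with $\rho_j<\rho'$. Let $i\in[n,j)$ be the last time with $\rho_i\ge\rho'+2\gamma$. The drift is nonnegative at all times strictly between $i$ and $j$. Hence $\rho_j\ge\rho_i-2\gamma\ge\rho'$, a contradiction. An exit above $\rho''$ is excluded in the same way. \qed

\subsection{Proof of Lemma~\ref{lem:escape}}
Let $\Pi=\xi\xi^\top$ if $\rho_*>-1$, and let $\Pi=I$ if $\rho_*=-1$. Put $u_k=\Pi(q_k-\rho_*\xi)$. Then $\|u_k\|$ is a continuous function of $\rho_k$ that vanishes only at $\rho_*$. The inner product of $u_k$ with the drift term in \eqref{eq:sa} is $\eta_k(\rho_k-\rho_*)\mu(\rho_k)$ in the first case and $\eta_k\mu(\rho_k)$ in the second. It is nonnegative in both.

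On the compact set $\{q\in S^{d-1}:\langle q,\xi\rangle=\rho_*\}$, the matrix $\Pi(I-qq^\top)$ is nonzero. Since $g$ has full support, the continuous function $q\mapsto\E\|\Pi(I-qq^\top)g\|^2$ is bounded away from zero near this set. Expand $\|u_{k+1}\|^2$ using \eqref{eq:taylor}. The remainder contributes $O(\eta_k^2\|u_k\|+\eta_k^3)$ in conditional mean. So there is $c_0>0$ such that, for all large $k$,
\begin{equation}\label{eq:sub}
\E_k\|u_{k+1}\|^2\ge\|u_k\|^2+c_0\eta_k^2\qquad\text{on }\{\|u_k\|\le c_0\}.
\end{equation}

Take $n$ large, with $4C_0\delta_n\le c_0$, and define
\[
\tau=\inf\{k\ge n:\|u_k\|\ge4C_0\delta_n\},\qquad Z=\lim_{k\to\infty}\|u_{k\wedge\tau}\| .
\]
The limit exists by Lemma~\ref{lem:conv}. By \eqref{eq:sub} and bounded convergence, $\E_nZ^2\ge c_0\delta_n^2\,\PP_n(\tau=\infty)$. Also $\E_nZ^2\ge16C_0^2\delta_n^2\,\PP_n(\tau<\infty)$. Hence $\E_nZ^2\ge c'\delta_n^2$ for a constant $c'>0$.

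On $\{\tau>n\}$ we have $Z\le4C_0\delta_n+2\sup_{k\ge n}\eta_k\|g_k\|$. Since $\sum_{k\ge n}\eta_k^4\le\delta_n^4$, this gives $\E_nZ^4\le C\delta_n^4$. By Cauchy--Schwarz, $\PP_n(Z>0)\ge c''$ for a constant $c''\in(0,1]$. The same bound is trivial on $\{\tau=n\}$.

Let $e_k=u_k/\|u_k\|$, with $e_k=0$ if $u_k=0$. Convexity of the norm and the sign of the drift give
\[
\|u_{k+1}\|\ge\|u_k\|+\langle e_k,\varepsilon_{k+1}\rangle .
\]
On $\{\tau<\infty\}$, \eqref{eq:doob} and Markov's inequality therefore show that $\inf_{k\ge\tau}\|u_k\|\ge2C_0\delta_n$ with conditional probability at least $1/2$. On $\{\tau=\infty,\,Z>0\}$ we already have $\rho_\infty\ne\rho_*$. Thus $\PP_n(\rho_\infty\ne\rho_*)\ge c''/2$ for all large $n$. By L\'evy's zero--one law, $\rho_\infty\ne\rho_*$ almost surely. \qed

\subsection{Proof of Lemma~\ref{lem:efron}}
Put $\pi(s)=\varphi_R(s)\varphi_N(s+m)$ and $B(s)=\exp(-\int_0^sc)$. By Section~\ref{app:kernel}, $B\pi$ decays at least exponentially at both ends. Let $\bar H$ be the mean of $H_N(s+m)$ under the density proportional to $B\pi$, and set
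\[
\ell_1(s)=c(s)+2\beta-H(s)-\bar H,\qquad \ell_2(s)=\bar H-H_N(s+m).
\]
Both functions are strictly increasing. By \eqref{eq:score}, $(\ell_1+\ell_2)B\pi=-(B\pi)'$ almost everywhere. Hence both integrate to zero against $B\pi$. It follows that the functions
\[
\pi_j(s)=\frac1{B(s)}\int_s^\infty\ell_jB\pi,\qquad j=1,2,
\]
are positive and sum to $\pi$. Moreover, $\pi_2'-c\pi_2=-\ell_2\pi$ almost everywhere. If $[K](m)=0$, then
\[
[K]'(m)=\int\big(\partial_tK+(H_N(s+m)-\beta)K\big)\pi\,ds
=\int\big(\pi\,\partial_tK+(\pi_2'-c\pi_2)K\big)\,ds .
\]
The derivative of $K$ along the line $t=s+m$ is $\partial_sK+\partial_tK$. Integrating the term $\pi_2'K$ by parts gives the identity. The boundary terms vanish because $0<\pi_2<\pi$ and $K$ is admissible. \qed

\end{document}
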